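# On Quasi-Equilibrium Problems with Quasimonotone Trifunctions

Claude

*Autonomous unpublished manuscript*

Inoan and Kolumbán proved an existence theorem for quasi-equilibrium problems with an A-pseudomonotone trifunction and a constraint map with open fibres. Under their convexity and continuity assumptions and a weaker coercivity condition, we show that quasimonotonicity suffices in two situations: when the diagonal of the trifunction has an upper sign property, which their hypotheses imply, and when the domain is finite-dimensional. It also suffices on closed domains in Banach spaces, under an openness condition on the strict sublevel sets, if the domain is separable or the constraint sets are Baire spaces whose closures have non-support points. In Banach spaces, the conditions on dimension and on non-support points are shown to be sharp. We give an application to hemivariational inequalities in separable reflexive spaces.

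Keywords: Quasi-equilibrium problem, quasimonotone trifunction, non-support point, hemivariational inequality.

2020 Mathematics Subject Classification: 47J20, 49J40, 46B26

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space $V$. For $f:C\times C\to\mathbb R$, the equilibrium problem and its dual ask for a point $\bar u\in C$ such that, respectively,

$$f(\bar u,v)\ge0\quad\text{for all }v\in C,\tag{1}$$

$$f(v,\bar u)\le0\quad\text{for all }v\in C.\tag{2}$$

The existence theory for (1) goes back to Fan [14] and to Brézis, Nirenberg and Stampacchia [7]; see also [5]. For pseudomonotone $f$, one usually solves (2) and then passes to (1). If $f$ is only quasimonotone, (2) may have no solution. Hadjisavvas and Schaible [15] nevertheless solved quasimonotone variational inequalities on sets with an inner point, called a non-support point below. Aussel and Hadjisavvas [2] removed this restriction by using local solutions of the dual problem. Their method was extended in [3], [4], [9], and it depends on a sign-continuity property along segments.

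For constraints that depend on the unknown, the results of [1] and [13] use the upper sign property together with proper quasimonotonicity or a finite intersection property. Those of [10] and [17] use semicontinuity in the unknown or pseudomonotonicity in the sense of Brézis. Results of both kinds appear in [12].

Inoan and Kolumbán [16] considered a trifunction $F:C\times C\times C\to\mathbb R$, mappings $S_1,S_2:C\to2^C$ with nonempty values, and the pair of problems

$$(P)\qquad\text{find }\bar u\in S_1(\bar u)\text{ with }F(\bar u,v,\bar u)\ge0\text{ for all }v\in S_2(\bar u),$$

$$(DP)\qquad\text{find }\bar u\in S_1(\bar u)\text{ with }F(\bar u,v,v)\ge0\text{ for all }v\in S_2(\bar u).$$

We call $(u,v)\mapsto F(u,v,u)$ the *diagonal* of $F$.

**Example 1.1.** If $f(u,u)=0$ on $C$, $F(u,v,w)=f(w,v)-f(w,u)$ and $S_1=S_2\equiv C$, the two problems reduce to (1) and (2).

**Example 1.2.** If $F(u,v,w)=\langle T(w,u),v-u\rangle$ with $T:C\times C\to V^*$, then (P) is a quasi-variational inequality for $u\mapsto T(u,u)$. When $T$ is only separately continuous, this operator need not be sign-continuous along segments (Example 3.7).

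The main theorem of [16], Theorem 3.3 there, solves (P) by way of (DP). It requires A-pseudomonotonicity: for admissible $u,v$, the inequality $F(u,v,u)\ge0$ must imply $F(u,v,v)\ge0$. We replace this by *quasimonotonicity*, in which only $F(u,v,u)>0$ must imply $F(u,v,v)\ge0$. The other hypotheses of [16] are kept or weakened. Theorem 3.5 then gives a solution of (P) in each of four cases:

- (a) the diagonal has an upper sign property;
- (b) $C$ is finite-dimensional;
- (c) $C$ is separable;
- (d) at feasible points $u$, the sets $S_2(u)$ are Baire spaces whose closures have non-support points.

In (c) and (d), $C$ is closed in a Banach space, and the sets $\{v\in C:F(u,v,u)<0\}$ are assumed to be traces of open convex sets.

The hypotheses of [16] imply (a), so the theorem of [16] is a special case. In (b)–(d) no sign property of the diagonal is assumed, and the last step of the method of [2] is unavailable. We show instead that, if (P) has no solution, the local dual solutions for the diagonal spread in every descent direction. A dimension count or a category argument then gives a contradiction.

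The restrictions are sharp for closed convex sets in Banach spaces (Theorem 3.8). With no additional assumption, quasimonotonicity suffices exactly when $C$ is finite-dimensional. With the openness condition and the fixed constraint $C$, it suffices exactly when $C$ has a non-support point. Thus the geometric condition of [15], which is superfluous for operators of one variable, is necessary for trifunctions.

As in [16], we assume that $S_2$ has open fibres. The results quoted above for lower semicontinuous constraints are therefore not special cases of ours.

Section 2 fixes the terminology. Section 3 contains the existence theorem and its converses, and Section 4 treats hemivariational inequalities.

## 2. Definitions and auxiliary results

We write $D=\operatorname{Fix}S_1=\{u\in C:u\in S_1(u)\}$. When $u,v$ are given, we put $v_t=(1-t)u+tv$ and $]u,v]=\{v_t:0<t\le1\}$. A *polytope* is the convex hull of a nonempty finite set.

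**Definition 2.1.** Relative to $(S_1,S_2)$, the trifunction $F$

(a) is *A-pseudomonotone* [16] if $F(u,v,u)\ge0$ implies $F(u,v,v)\ge0$ for all $u\in D$, $v\in S_2(u)$;

(b) is *quasimonotone* if $F(u,v,u)>0$ implies $F(u,v,v)\ge0$ for all $u\in D$, $v\in S_2(u)$;

(c) has the *upper sign property* if $F(u,v,u)\ge0$ whenever $v\in S_2(u)$, $[u,v]\subseteq D$ and $F(v_t,u,v_t)\le0$ for all $t\in\,]0,1]$.

In Example 1.1, (b) is the usual quasimonotonicity of $f$. Property (c) is a relative version, for the diagonal, of the upper sign property of [9], [1].

**Definition 2.2** (see [16])**.** A quasiconvex function $\psi:C\to\mathbb R$ is *0-explicitly quasiconvex* if $\psi(v_t)<\max\{\psi(u),\psi(v)\}$ whenever $\psi(u)\ne\psi(v)$, $0<t<1$ and $\psi(v_t)\ge0$.

**Lemma 2.3.** *If $\psi$ is 0-explicitly quasiconvex, $\psi(u)\le0$ and $\psi(v)<0$, then $\psi<0$ on $]u,v]$.*

**Proof.** If $\psi(u)<0$, use quasiconvexity. If $\psi(u)=0$ and $0<t<1$, then $\psi(v_t)\ge0$ would give $\psi(v_t)<\max\{\psi(u),\psi(v)\}=0$. □

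**Definition 2.4.** Let $Y$ be a convex subset of a Banach space. A point $z\in Y$ is a *non-support point* of $Y$ if every continuous linear form that attains its maximum over $Y$ at $z$ is constant on $Y$.

Interior points are non-support points. Every nonempty separable closed convex set has a non-support point [19]. We also need the following standard fact.

**Lemma 2.5.** *If $Y$ has a non-support point, then such points are dense in $Y$.*

**Proof.** Let $z$ be one, and let $y\in Y$. A linear form that attains its maximum over $Y$ at a point of $]y,z]$ also attains it at $z$. So $]y,z]$ consists of non-support points. □

Recall that if a nonempty Baire space is covered by countably many sets, one of them is dense in some nonempty open set. Open subsets of Baire spaces are Baire spaces. So are all $G_\delta$ subsets of a Banach space, in particular the closed ones.

For $u\in D$ we define

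$$\begin{aligned}P(u)&=\{v\in S_2(u):F(u,v,u)<0\},\\ Q(u)&=\{v\in S_2(u):F(u,v,v)<0\},\\ R(u)&=\{v\in S_2(u):F(u,v,u)\le0\}.\end{aligned}$$

For $u\in C\setminus D$ we put $P(u)=Q(u)=R(u)=S_2(u)$. Then $u$ solves (P) if and only if $P(u)=\emptyset$. Also, $F$ is quasimonotone if and only if $Q(u)\subseteq R(u)$ for all $u\in C$.

## 3. Main result

We work with the following assumptions.

- (A1) $F$ is quasimonotone relative to $(S_1,S_2)$.
- (A2) For each $u\in C$, $S_2(u)$ is a convex subset of $S_1(u)$. If $u\in D$ and $v\in S_2(u)$, then $]u,v]\subseteq S_2(u)$.
- (A3) $D$ is closed in $C$.
- (A4) Every fibre $S_2^{-1}(v)=\{u\in C:v\in S_2(u)\}$ is open in $C$.
- (A5) Every function $F(u,\cdot,w)$ is 0-explicitly quasiconvex.
- (A6) $F(u,u,w)\le0=F(u,u,u)$ for $u,w\in C$.
- (A7) For $u,v\in C$, if $F(u,v,v_t)\ge0$ for all $t\in\,]0,1]$, then $F(u,v,u)\ge0$.
- (A8) If $L\subseteq C$ is a polytope, $u\in L\cap D$ and $Q(u)\cap L\ne\emptyset$, then some $v'\in L$ belongs to $Q(x)$ for all $x$ in a neighbourhood of $u$ in $L$.
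- (A9) If $u\in D$ and $v\in Q(u)$, then $Q(x)\cap[u,v]\ne\emptyset$ for all $x$ in a neighbourhood of $u$ in $C$.
- (A10) There are nonempty compact sets $K,K_0\subseteq C$, with $K_0$ convex, such that $Q(u)\cap K_0\ne\emptyset$ for all $u\in C\setminus K$.

Assumptions (A2)–(A7) are (H2)–(H7) of [16]. Assumptions (A8) and (A9) are (H8) and (H9), written with neighbourhoods instead of nets and imposed only on $D$. They hold automatically at points $u\notin D$: if $v\in Q(u)$, then $v\in Q(x)$ for all $x$ in the set $S_2^{-1}(v)\setminus D$, which is open by (A3) and (A4). Hypothesis (H10) implies (A10) with $K_0$ a singleton.

In Banach spaces we also use the following condition.

- (B) $V$ carries a complete norm whose topology is at least as fine as the given one, and $C$ is norm-closed. For each $u\in D$ there is a norm-open convex set $G_u\subseteq V$ with $\{v\in C:F(u,v,u)<0\}=C\cap G_u$.

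The given topology may thus be the norm, weak or weak* topology. The sets $G_u$ exist if $F(u,\cdot,u)$ extends to a norm-upper semicontinuous quasiconvex function on $V$, as it does in Example 1.2.

**Proposition 3.1.** *Assume (A2)–(A8), and let $u\in D$, $v\in P(u)$. Then:*

*(i) $]y,v]\subseteq P(u)$ for every $y\in R(u)\cup\{u\}$;*

*(ii) there is $v'\in\,]u,v]$ such that $v'\in Q(v_t)$ for all sufficiently small $t\ge0$.*

**Proof.** Part (i) follows from (A2), (A5), (A6) and Lemma 2.3.

For (ii), (A7) gives $s\in\,]0,1]$ with $F(u,v,v_s)<0$. Since $F(u,u,v_s)\le0$, Lemma 2.3 yields $F(u,v_s,v_s)<0$, so $v_s\in Q(u)$. Apply (A8) with $L=[u,v]$. The resulting point $v'$ lies in $Q(u)$, and so differs from $u$ by (A6). □

**Proposition 3.2.** *Assume (A2)–(A8). Then $F$ has the upper sign property if it is A-pseudomonotone, or if $t\mapsto F(v_t,v,v_t)$ is upper semicontinuous at $0$ for all $u,v\in C$.*

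**Proof.** Let $u,v$ satisfy the premises of Definition 2.1(c), and suppose that $F(u,v,u)<0$.

In the first case, Proposition 3.1(ii) gives $v'\in\,]u,v]$ and $x\in\,]u,v'[$ with $v'\in Q(x)$. As $x\in D$, A-pseudomonotonicity implies $F(x,v',x)<0$. In the second case the same inequality holds with $v'=v$ and $x=v_t$ for small $t>0$.

In both cases $F(x,u,x)\le0$. Lemma 2.3 now gives $F(x,x,x)<0$, contrary to (A6). □

For $y\in C$, let $U(y)$ be the interior in $C$ of $\{x\in C:y\in R(x)\}$, and put

$$M=\{u\in C:u\in U(u)\}.$$

If $u\in M$, then $u\in R(u)\subseteq S_1(u)$. Hence $M\subseteq D$. The points of $M$ are local solutions, among feasible points, of problem (2) for the diagonal. Part (i) of the next proposition adapts the alternative of Aussel and Hadjisavvas [2] to the conditions (A8) and (A9), which originate in [7]. Part (ii) is the spreading property mentioned in the introduction.

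**Proposition 3.3.** *Assume (A1)–(A10), and suppose that (P) has no solution. Then:*

*(i) $M\ne\emptyset$;*

*(ii) if $u\in M$ and $v\in P(u)$, then $v_t\in M$ for all sufficiently small $t\ge0$.*

**Proof.** (i) All the sets $P(u)$ are nonempty. By Proposition 3.1(ii), so are all the sets $Q(u)$.

Suppose that $Z\subseteq Y\subseteq C$, where $Z$ is nonempty and compact, $Y$ is convex, and $Q(u)$ meets $Y$ for each $u\in Z$. By (A9) and compactness, there are finitely many segments in $Y$ whose union meets $Q(x)$ for every $x\in Z$. Hence some polytope in $Y$ has the same property.

Apply this first with $Z=K$ and $Y=C$, and call the polytope $L_0$. The convex set $Y_0=\operatorname{co}(K_0\cup L_0)$ is compact, and by (A10) it meets $Q(u)$ for every $u\in C$. A second application, with $Z=Y=Y_0$, gives a polytope $L\subseteq Y_0$ that meets $Q(x)$ for every $x\in L$.

We now use Browder's argument [8]. By (A8), there are relatively open sets $O_1,\dots,O_n$ covering $L$ and points $w_i\in L$ with $w_i\in Q(x)$ for $x\in O_i$. Let $(\alpha_i)$ be a subordinate partition of unity. By Brouwer's theorem, $x\mapsto\sum_i\alpha_i(x)w_i$ has a fixed point $u\in L$. With $I=\{i:\alpha_i(u)>0\}$, we have

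$$\sum_{i\in I}\alpha_i(u)(w_i-u)=0,\qquad w_i\in Q(u)\quad(i\in I).$$

By (A9) and (A1), for each $x$ in a neighbourhood of $u$ in $C$ there are $t_i\in[0,1]$ such that

$$y_i=u+t_i(w_i-u)\in Q(x)\subseteq R(x)\qquad(i\in I).$$

If some $t_i$ is zero, then $u\in R(x)$. Otherwise $\sum_{i\in I}\alpha_i(u)t_i^{-1}(y_i-u)=0$, so $u$ is a convex combination of the $y_i$. Since $R(x)$ is convex, again $u\in R(x)$. Thus $u\in M$.

(ii) Take $v'$ from Proposition 3.1(ii). For small $t>0$, the point $x=v_t$ lies in $]u,v'[\,\cap\,U(u)$ and satisfies $v'\in Q(x)$. By (A9) and (A1), for all $y$ near $x$ the set $R(y)$ contains a point of $[x,v']$. For $y\in U(u)$ it also contains $u$. By convexity, $x\in R(y)$ for all $y$ near $x$, that is, $x\in M$. □

Suppose now that (A1)–(A10) and (B) hold and that (P) has no solution. Let $X$ be the norm closure of $M$. It is a nonempty complete metric space, and $X\subseteq D$ by (A3).

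For $x\in X$, the set $G_x$ is nonempty and does not contain $x$. By the Hahn–Banach theorem there is a linear form $\ell_x$ of norm one with $\ell_x(p-x)<0$ for all $p\in G_x$, in particular for all $p\in P(x)$. Proposition 3.1(i), used with $y\in R(x)$ and with $y=x$, gives

$$\ell_x(y-x)\le0\quad\text{for all }y\in R(x),\tag{3}$$

$$\ell_x\text{ is not constant on }S_2(x).\tag{4}$$

We have no information on the continuity of $x\mapsto\ell_x$. The next proposition serves as a substitute. All topological terms in it refer to the norm.

**Proposition 3.4.** *In this situation, let $u\in M$, let $N\subseteq V$ be an open set containing $u$, and let $Z\subseteq P(u)$ be a nonempty bounded Baire space. Then there are $t,r>0$ and a nonempty relatively open set $Z'\subseteq Z$ such that $W=u+t(\operatorname{cl}Z'-u)$ is contained in $X\cap N$ and*

$$\ell_x(w-x)\le0\quad\text{for all }w\in W\text{ and all }x\in X\text{ with }\operatorname{dist}(x,W)<r.\tag{5}$$

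**Proof.** Choose $n_0\ge1$ such that $u+n^{-1}(\operatorname{cl}Z-u)\subseteq N$ for $n\ge n_0$. For $n\ge n_0$ and $m\ge1$, let $Z_{n,m}$ consist of those $z\in Z$ for which $y=u+n^{-1}(z-u)$ satisfies

$$\{x\in C:\|x-y\|<1/m\}\subseteq U(y).$$

These sets cover $Z$, by Proposition 3.3(ii). So some $Z_{n,m}$ is dense in a nonempty relatively open set $Z'\subseteq Z$, which we may take of diameter less than $1/(2m)$.

Put $t=1/n$ and $r=1/(2m)$. The set $W_0=u+t\big((Z_{n,m}\cap Z')-u\big)$ lies in $M$ and is dense in $W$. Hence $W\subseteq X\cap N$.

Let $x\in X$ with $\operatorname{dist}(x,W)<r$. Every $y\in W_0$ satisfies $\|x-y\|<1/m$, and therefore $y\in R(x)$. Now (5) follows from (3) and the continuity of the form $\ell_x$. □

**Theorem 3.5.** *Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space $V$. Let $F:C\times C\times C\to\mathbb R$, let $S_1,S_2:C\to2^C$ have nonempty values, and assume (A1)–(A10). Then (P) has a solution in each of the following cases:*

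*(a) $F$ has the upper sign property;*

*(b) $C$ is finite-dimensional;*

*(c) (B) holds and $C$ is norm-separable;*

*(d) (B) holds and, for every $u\in D$, $S_2(u)$ is a Baire space in the norm topology and its norm closure has a non-support point.*

**Proof.** Suppose that (P) has no solution, so that Proposition 3.3 applies.

*Case (a).* Take $u\in M$ and $v\in P(u)$. By Propositions 3.1(i) and 3.3(ii), we may move $v$ towards $u$ and assume that $[u,v]\subseteq M\cap U(u)$. Then $[u,v]\subseteq D$ and $F(v_t,u,v_t)\le0$ for all $t\in[0,1]$. The upper sign property gives $F(u,v,u)\ge0$, although $v\in P(u)$.

*Case (b).* For $x\in C$ put $R^\circ(x)=\{y\in C:x\in U(y)\}$. This is a convex subset of $R(x)$, because $R$ has convex values. For $x\in M$ it contains $x$, so

$$E(x)=\{h\in V:x\pm\varepsilon h\in R^\circ(x)\text{ for some }\varepsilon>0\}$$

is a linear subspace of the finite-dimensional space $\operatorname{span}(C-C)$.

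Choose $u\in M$ with $\dim E(u)$ maximal, and take $v\in P(u)$. Then $v-u\notin E(u)$. Otherwise $u-\varepsilon(v-u)\in R(u)$ for some $\varepsilon>0$, and Proposition 3.1(i) would give $u\in P(u)$, contrary to (A6).

Let $h_1,\dots,h_k$ be a basis of $E(u)$, possibly empty, scaled so that $u\pm h_j\in R^\circ(u)$. Choose $\tau\in\,]0,1]$ so small that $[u,v_\tau]$ lies in $M$, in $U(u)$ and in all the sets $U(u\pm h_j)$. Since $v_\tau\in U(v_\tau)$, there is $\theta\in\,]0,1[$ with $x=(1-\theta)u+\theta v_\tau\in U(v_\tau)$.

Then $x\in M$, and $R^\circ(x)$ contains $u$, $v_\tau$ and all the points $u\pm h_j$. The first two points show that $v-u\in E(x)$. Moreover,

$$x\pm(1-\theta)h_j=(1-\theta)(u\pm h_j)+\theta v_\tau\in R^\circ(x),$$

so $E(u)\subseteq E(x)$. Hence $\dim E(x)>\dim E(u)$, a contradiction.

In the remaining two cases, all topological terms refer to the norm.

*Case (c).* Fix a countable base of $C$. For members $O,O'$ of this base and $k\ge1$, let $H(O,O',k)$ be the set of all $x\in X$ with at least one of the following properties:

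- $S_2(x)$ misses $O$ or misses $O'$;
- $|\ell_x(a-b)|\le1/k$ for some $a\in O$, $b\in O'$.

We claim that $H=H(O,O',k)$ has dense interior in $X$. Let $N\subseteq V$ be an open set that meets $X$. If all points of $X\cap N$ have the first property, there is nothing to prove. Otherwise, by (A4) and the density of $M$ in $X$, there are $u\in M\cap N$, $a\in S_2(u)\cap O$ and $b\in S_2(u)\cap O'$.

Take $p\in P(u)$. For small $\delta>0$, the segment $Z=(1-\delta)p+\delta[a,b]$ lies in $S_2(u)\cap G_u=P(u)$. Apply Proposition 3.4 to it. The set $W$ contains $y$ and $y\pm\varepsilon(a-b)$ for some $y$ and some $\varepsilon>0$. If $x\in X$ and $\|x-y\|<\min\{r,\varepsilon/k\}$, then (5) gives

$$\varepsilon|\ell_x(a-b)|\le\ell_x(x-y)\le\varepsilon/k.$$

So $y\in X\cap N$ is an interior point of $H$ in $X$, which proves the claim.

By Baire's theorem, some $x\in X$ belongs to all the sets $H(O,O',k)$. Let $a,b\in S_2(x)$. Choosing $O\ni a$ and $O'\ni b$ of diameter less than $1/k$, we obtain $|\ell_x(a-b)|\le3/k$ for every $k$. Thus $\ell_x$ is constant on $S_2(x)$, contrary to (4).

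*Case (d).* Let $\Sigma(x)$ be the closed linear span of $S_2(x)-S_2(x)$. We first show that for every $u\in X$ there is $\delta(u)>0$ such that

$$\Sigma(u)\subseteq\Sigma(x)\quad\text{whenever }x\in C,\ \|x-u\|<\delta(u).\tag{6}$$

By (A4), the Baire space $S_2(u)$ is the union of the sets

$$A_m=\bigcap\{S_2(x):x\in C,\ \|x-u\|<1/m\},\qquad m\ge1.$$

Some $A_m$ is therefore dense in a nonempty relatively open set $O\subseteq S_2(u)$. For $\|x-u\|<1/m$ we get $O\subseteq\operatorname{cl}S_2(x)$, and so $O-O\subseteq\Sigma(x)$. By convexity, $O-O$ and $S_2(u)-S_2(u)$ have the same linear span. This proves (6).

By Baire's theorem, there are $m\ge1$ and an open ball $N$ of diameter less than $1/m$ such that $X\cap N\neq\emptyset$ and $\{u\in X\cap N:\delta(u)>1/m\}$ is dense in $X\cap N$. Given $x,x'\in X\cap N$, choose $u$ in this dense set with $\|u-x\|<\delta(x)$. Then (6) gives $\Sigma(x)\subseteq\Sigma(u)\subseteq\Sigma(x')$. Hence $\Sigma$ is constant on $X\cap N$.

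Now take $u\in M\cap N$ and put $Y=\operatorname{cl}S_2(u)$. Let $Z$ be a nonempty intersection of $P(u)$ with an open ball. It is open in $S_2(u)$, hence a Baire space, and Proposition 3.4 applies. Write $Z'=S_2(u)\cap\Omega$ with $\Omega$ open in $V$. Then $\emptyset\ne Y\cap\Omega\subseteq\operatorname{cl}Z'$.

By Lemma 2.5, $Y\cap\Omega$ contains a non-support point $z$ of $Y$. Put $x=u+t(z-u)$, which lies in $W\subseteq X\cap N$. By (5), $\ell_x(y-z)\le0$ for all $y\in Y\cap\Omega$, and then for all $y\in Y$ by convexity. So $\ell_x$ is constant on $Y$. It therefore vanishes on $\Sigma(u)=\Sigma(x)$, contrary to (4). □

**Remark 3.6.** (i) A-pseudomonotonicity implies (A1) and, by Proposition 3.2, the upper sign property. So case (a) contains [16, Theorem 3.3]. It needs neither local convexity of $V$ nor closedness of $C$.

(ii) If $F(\cdot,v,v)$ is upper semicontinuous for each $v$, then (A3) and (A4) make the fibres of $Q$ open, and (A8) and (A9) follow.

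(iii) Assumption (A1) cannot simply be deleted, even in dimension one. Let $S_1=S_2\equiv C=[-1,1]$. Put $F(u,v,u)=v-u$ for $u\ge0$, $F(u,v,u)=u-v$ for $u<0$, and $F(u,v,w)=(u-w)(v-u)$ for $w\ne u$. Then $Q(u)=C\setminus\{u\}$ and (A2)–(A10) hold, but (P) has no solution.

**Example 3.7.** Let $S_1=S_2\equiv C=[0,1]$ and $F(u,v,w)=T(w,u)(v-u)$, where

$$T(w,u)=\frac{(u-w)(2w-u)}{u^2+2w^2}\quad\text{for }(w,u)\ne(0,0),\qquad T(0,0)=-1.$$

The function $T$ equals $-1$ on both axes, so it is separately continuous, and (A2)–(A10) hold. We have $F(0,v,0)=-v$, and $F(u,v,u)=0$ for $u>0$. Thus (A1) holds and Theorem 3.5(b) applies. The solution set of (P) is $]0,1]$.

On the other hand, $F(u,v,v)<0$ for $u>0$ and $v=3u/4$, and $F(0,1,1)=-1$. So $F$ is not A-pseudomonotone, and (DP) has no solution. The upper sign property fails for $u=0$, $v=1$, and the diagonal is not upper semicontinuous in $u$.

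We now show that the geometric conditions in Theorem 3.5 are needed.

**Theorem 3.8.** *Let $C$ be a nonempty closed convex subset of a Banach space $V$, endowed with the norm or the weak topology.*

*(i) Problem (P) is solvable for all $F,S_1,S_2$ satisfying (A1)–(A10) if and only if $C$ is finite-dimensional.*

*(ii) For $S_1=S_2\equiv C$, problem (P) is solvable for all $F$ satisfying (A1)–(A10) and (B) if and only if $C$ has a non-support point.*

*(iii) Problem (P) is solvable for all $F,S_1$ and closed-valued $S_2$ satisfying (A1)–(A10) and (B) if and only if every nonempty closed convex subset of $C$ has a non-support point.*

**Proof.** Sufficiency follows from Theorem 3.5(b) and (d). For necessity we use a single construction.

Let $Z\subseteq C$ be nonempty, closed and convex. Suppose that for each $u\in Z$ there is a linear form $\lambda_u$ on $V$, not necessarily continuous, such that

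$$\lambda_u(v-u)\le0\text{ for all }v\in Z,\text{ with strict inequality for some }v\in Z.\tag{7}$$

Put $\lambda_u=0$ for $u\in C\setminus Z$. For $h\in V$ choose $j(h)\in V^*$ with $\langle j(h),h\rangle=\|h\|^2$, taking $j(0)=0$. Define

$$S_1=S_2\equiv Z,\qquad F(u,v,w)=\lambda_u(v-u)-\langle j(w-u),v-u\rangle.$$

Then $D=Z$. By (7), assumption (A1) holds and (P) has no solution. Assumptions (A2)–(A6) are immediate. The identity

$$F(u,v,v_t)=\lambda_u(v-u)-t\|v-u\|^2$$

gives (A7), and it shows that $Q(u)=Z\setminus\{u\}$ for all $u\in C$. Hence (A8) and (A9) hold, and (A10) holds with $K=K_0$ any singleton in $Z$. If all the forms $\lambda_u$ are continuous, (B) holds as well.

If $Z$ has no non-support point, continuous forms satisfying (7) exist by definition. This proves (ii) and (iii).

For (i), let $C$ be infinite-dimensional. After a translation, $0\in C$. Choose linearly independent $e_1,e_2,\ldots\in C$, and $e_n^*\in V^*$ with $e_n^*(e_n)=1$ and $e_n^*(e_k)=0$ for $k<n$. Choose $a_k>0$ inductively so that

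$$a_k\max\{1,\|e_k\|\}\le2^{-k},\qquad a_k|e_n^*(e_k)|\le2^{-k}a_n\quad(n<k).$$

Suppose that $(c_k)$ is bounded and $\sum_kc_ka_ke_k=0$. Applying $e_n^*$ gives $|c_n|\le\frac12\sup_k|c_k|$ for every $n$, so all $c_k$ vanish.

A Borel probability measure on $[0,1]$ is determined by its moments. Therefore

$$\iota(\mu)=\sum_{k\ge1}a_k\Big(\int s^k\,d\mu(s)\Big)e_k$$

is an injective affine map from the set of these measures into $C$. It is weak*-to-norm continuous, so its range $Z$ is compact and convex.

Given $u=\iota(\mu)$, choose $s\in[0,1]$ with $\mu(\{s\})=0$. The function $\iota(\nu)\mapsto-\nu(\{s\})$ is affine and nonpositive on $Z$. It vanishes at $u$ and equals $-1$ at the image of the Dirac measure at $s$. Extending it algebraically to an affine function $v\mapsto\lambda_u(v-u)$ on $V$, we obtain (7). □

**Remark 3.9.** (i) Theorem 3.8(i) shows that the sets $G_u$ cannot be dispensed with in cases (c) and (d), even when $C$ is norm-compact.

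(ii) Nonempty closed convex sets without non-support points are the *support sets* of Rolewicz [19]; see also [6]. A weakly compact example is $\{x\in\ell^2(\Gamma):x\ge0,\ \|x\|\le1\}$ with $\Gamma$ uncountable, because each of its points has a vanishing coordinate. So separability cannot be dropped in case (c), even in Hilbert space.

(iii) Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system [21], and hence a support set [6]. It is also consistent with ZFC that some nonseparable Banach space has no support set [18]. Consequently, the solvability property in Theorem 3.8(iii), with $C=V$, characterizes the separable Banach spaces under Martin's Maximum, but this characterization is not provable in ZFC.

## 4. Hemivariational inequalities governed by a quasimonotone operator of two variables

Let $V$ be a separable reflexive Banach space with its weak topology, and let $C\subseteq V$ be nonempty, closed and convex. Let $T:C\times C\to2^{V^*}$ have nonempty norm-compact values. Let $\varphi:V\to\mathbb R$ be convex and lower semicontinuous, hence norm-continuous. Let $J:V\to\mathbb R$ be locally Lipschitz, with Clarke derivative $J^0$.

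By [11, Proposition 2.1.1], $J^0$ is jointly upper semicontinuous for the norm, $J^0(u;\cdot)$ is sublinear, and $|J^0(u;h)|\le\Lambda\|h\|$ if $J$ is $\Lambda$-Lipschitz near $u$. For

$$F(u,v,w)=\max_{\xi\in T(w,u)}\langle\xi,v-u\rangle+J^0(u;v-u)+\varphi(v)-\varphi(u),\tag{8}$$

problem (P) asks for $\bar u\in D$ such that

$$(HVI)\qquad\max_{\xi\in T(\bar u,\bar u)}\langle\xi,v-\bar u\rangle+J^0(\bar u;v-\bar u)+\varphi(v)-\varphi(\bar u)\ge0\quad\text{for all }v\in S_2(\bar u).$$

In [16, Theorem 4.1] this problem is treated under the monotonicity condition $F(u,v,v)\ge F(u,v,u)$. For stably quasimonotone operators of one variable and a fixed constraint set, see [20]. We assume the following.

- (C1) The trifunction (8) is quasimonotone relative to $(S_1,S_2)$.
- (C2) $S_1$ and $S_2$ satisfy (A2)–(A4).
- (C3) For $u,v\in C$, the map $t\mapsto T(v_t,u)$ is norm-upper semicontinuous at $0$.
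- (C4) For $v\in C$, the map $T(v,\cdot)$ is weak-to-norm upper semicontinuous.
- (C5) If $u_n\rightharpoonup u$ in $D$ and $\liminf_nJ^0(u_n;u-u_n)\ge0$, then $\limsup_nJ^0(u_n;v-u_n)\le J^0(u;v-u)$ for all $v\in S_2(u)$.
- (C6) $\operatorname{Fix}S_1=\operatorname{Fix}S_2$, or $J$ is Lipschitz on bounded sets.
- (C7) For some $\rho>0$, the set $C_\rho=\{u\in C:\|u\|\le\rho\}$ is nonempty and meets $S_2(u)$ for each $u\in C_\rho$. Moreover, for each $u\in D$ with $\|u\|=\rho$ there is $y\in S_2(u)$ with $\|y\|<\rho$ and $F(u,y,u)\le0$.

Condition (C7) is a coercivity condition of the type used in [4] and [12].

**Theorem 4.1.** *In this setting, (C1)–(C7) imply that (HVI) has a solution.*

**Proof.** We apply Theorem 3.5(c) on $C_\rho$, with the constraint maps $u\mapsto S_i(u)\cap C_\rho$. Below, $Q$ refers to this truncated problem.

Assumptions (A1)–(A4) are inherited, and (A6) is clear. Formula (8) is convex and norm-continuous in $v\in V$, which gives (A5) and (B). Condition (C3) gives (A7). Since $C_\rho$ is weakly compact, (A10) holds with $K=K_0=C_\rho$.

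Put $g(x,w)=F(x,w,w)-J^0(x;w-x)$. We claim that $g(\cdot,w)$ is weakly sequentially upper semicontinuous on $C_\rho$ for each $w\in C_\rho$. Let $x_n\rightharpoonup x$ in $C_\rho$ and $\varepsilon>0$. By (C4), for large $n$,

$$\max_{\xi\in T(w,x_n)}\langle\xi,w-x_n\rangle\le\max_{\xi\in T(w,x)}\langle\xi,w-x_n\rangle+2\rho\varepsilon.$$

Moreover, $\langle\xi,x_n-x\rangle\to0$ uniformly for $\xi$ in the compact set $T(w,x)$. As $\varphi$ is weakly lower semicontinuous, the claim follows. In particular, $F(\cdot,v,v)$ is upper semicontinuous on polytopes. Together with (A4), this gives (A8), with $v'$ any point of $Q(u)\cap L$.

Suppose that (A9) fails. The weak topology of $C_\rho$ is metrizable, so there are $u\in D\cap C_\rho$, $v\in Q(u)$ and $u_n\rightharpoonup u$ in $C_\rho$ with $Q(u_n)\cap[u,v]=\emptyset$. Let $w\in[u,v]\cap S_2(u)$. By (A4), $w\in S_2(u_n)$ for large $n$. Since $w\notin Q(u_n)$, this forces $u_n\in D$ and $F(u_n,w,w)\ge0$. Hence

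$$\liminf_nJ^0(u_n;w-u_n)\ge-g(u,w).\tag{9}$$

We deduce that $\liminf_nJ^0(u_n;u-u_n)\ge0$. If $u\in S_2(u)$, take $w=u$ in (9). Otherwise, by (C6), $J$ is $\Lambda$-Lipschitz on the ball of radius $\rho+1$ for some $\Lambda$. Taking $w=v_t$ in (9), with $0<t\le1$, gives

$$\liminf_nJ^0(u_n;u-u_n)\ge-g(u,v_t)-\Lambda t\|v-u\|.$$

The right-hand side tends to $0$ as $t\to0$, by (C3) and the continuity of $\varphi$.

Now (C5) and the semicontinuity of $g(\cdot,v)$ yield

$$0\le\limsup_nF(u_n,v,v)\le F(u,v,v)<0,$$

a contradiction. So (A9) holds, and the truncated problem has a solution $\bar u$.

If $\|\bar u\|<\rho$, put $y=\bar u$; otherwise take $y$ from (C7). Suppose that $F(\bar u,v,\bar u)<0$ for some $v\in S_2(\bar u)$. By (A2) and Lemma 2.3, the segment $]y,v]$ lies in $S_2(\bar u)$ and $F(\bar u,\cdot,\bar u)$ is negative on it. This segment meets $C_\rho$, contrary to the choice of $\bar u$. Hence $\bar u$ solves (HVI). □

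**Remark 4.2.** If $J=\varphi=0$ and $T$ is single-valued, then (C5) and (C6) are automatic, and (C1) reads

$$\langle T(u,u),v-u\rangle>0\ \Longrightarrow\ \langle T(v,u),v-u\rangle\ge0\qquad(u\in D,\ v\in S_2(u)).$$

This holds if every operator $T(\cdot,u)$ is quasimonotone. It is strictly weaker, since the implication is tested only at the base point $u$. In Example 3.7, for instance, it holds although $T(\cdot,1/2)$ is not quasimonotone.

## References

[1] D. Aussel, J. Cotrina, A. N. Iusem: *An existence result for quasi-equilibrium problems*, J. Convex Anal. 24 (2017) 55–66.

[2] D. Aussel, N. Hadjisavvas: *On quasimonotone variational inequalities*, J. Optim. Theory Appl. 121 (2004) 445–450.

[3] D. Aussel, D. T. Luc: *Existence conditions in general quasimonotone variational inequalities*, Bull. Austral. Math. Soc. 71 (2005) 285–303.

[4] M. Bianchi, R. Pini: *Coercivity conditions for equilibrium problems*, J. Optim. Theory Appl. 124 (2005) 79–92.

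[5] E. Blum, W. Oettli: *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994) 123–145.

[6] J. M. Borwein, J. Vanderwerff: *Banach spaces that admit support sets*, Proc. Amer. Math. Soc. 124 (1996) 751–755.

[7] H. Brézis, L. Nirenberg, G. Stampacchia: *A remark on Ky Fan's minimax principle*, Boll. Unione Mat. Ital. 6 (1972) 293–300.

[8] F. E. Browder: *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. 177 (1968) 283–301.

[9] M. Castellani, M. Giuli: *Refinements of existence results for relaxed quasimonotone equilibrium problems*, J. Global Optim. 57 (2013) 1213–1227.

[10] M. Castellani, M. Giuli: *An existence result for quasiequilibrium problems in separable Banach spaces*, J. Math. Anal. Appl. 425 (2015) 85–95.

[11] F. H. Clarke: *Optimization and Nonsmooth Analysis*, John Wiley, New York (1983).

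[12] J. Cotrina, A. Hantoute, A. Svensson: *Coerciveness condition for quasi-equilibrium problems*, arXiv:1901.09116 (2019).

[13] J. Cotrina, A. Svensson: *Finite intersection property for bifunctions and existence for quasi-equilibrium problems*, arXiv:2002.04769 (2020).

[14] K. Fan: *A minimax inequality and applications*, in: *Inequalities III*, O. Shisha (ed.), Academic Press, New York (1972) 103–113.

[15] N. Hadjisavvas, S. Schaible: *Quasimonotone variational inequalities in Banach spaces*, J. Optim. Theory Appl. 90 (1996) 95–111.

[16] D. Inoan, J. Kolumbán: *On quasi-equilibrium problems with trifunctions*, Minimax Theory Appl. 3 (2018) 161–172.

[17] C. Kanzow, D. Steck: *Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods*, arXiv:1810.00406 (2018).

[18] P. Koszmider: *On a problem of Rolewicz about Banach spaces that admit support sets*, J. Funct. Anal. 257 (2009) 2723–2741.

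[19] S. Rolewicz: *On convex sets containing only points of support*, Comment. Math., Special Issue 1 (1978) 279–281.

[20] G.-J. Tang, N.-J. Huang: *Existence theorems of the variational-hemivariational inequalities*, J. Global Optim. 56 (2013) 605–622.

[21] S. Todorcevic: *Biorthogonal systems and quotient spaces via Baire category methods*, Math. Ann. 335 (2006) 687–715.
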